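\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textsc{Recovering Payoff and Information Graphs in Linear Games of Strategic Complements When Agents Observe Their Neighbors}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\textsc{Abstract.} An agent may ignore another agent's circumstances because she does not care about them or because she does not know them. This paper separates the two explanations using repeated plays of a game and no network data. We study Bayesian Nash equilibrium in a linear-quadratic game of strategic complements. Each agent has interaction weights summing to less than one and an independent shifter of her own payoff. The information graph can be any random graph independent of the shifters, and noisy reports are allowed under a monotonicity condition. If an agent observes the shifters of her payoff neighbors, and these neighbors are sampled, her weights are the unique solution of a linear program in pairwise instrumental variable coefficients. If, further, the information graph is fixed, or drawn independently and privately across agents, the probabilities of her behaviorally relevant information links are identified. When neighbors are unobserved or unsampled, the same program gives lower bounds on all social multipliers in the sample, which are sharp given those coefficients. Under sub-Gaussian tails and strong shifters, a thresholded program recovers $s$ weights among $n$ agents from $T$ plays at the rate $s\sqrt{\log n/T}$. For $s\le n^{1-a}$, $a>0$, knowing the information graph would not improve this worst-case rate.

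\medskip
\noindent\textsc{Key words.} Games on Networks; Information Sharing; Unknown Networks; Global Identification; Social Multipliers

\medskip
\noindent\textsc{JEL Classification: C31, C33, C57, D85}
\end{quote}

\section{Introduction}

A shock to one person can change the behavior of another only if their payoffs are connected and the second person learns something about the shock. Observed spillovers therefore mix preferences with information. The distinction matters for policy. A program that is announced to everyone can have much larger spillovers than an experiment in which few people know who was treated.

Canen, Schwartz and Song (2020), henceforth CSS, make the distinction explicit through two graphs. A \emph{payoff graph} records whose actions enter whose payoffs. An \emph{information graph}, assumed to contain the payoff graph, records who observes whose type. They argue that equilibrium is hard to take to data when the information graph is unknown and only some of the players are sampled. They replace equilibrium by a behavioral rule and obtain local identification of a scalar interaction parameter, with the payoff neighborhoods observed. Behind their problem lies a question of Manski (1993, p.~536): can behavior reveal both how individuals form reference groups and how they perceive the outcomes of those groups? In his cross-sectional model the conclusion was negative.

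The main contribution of this paper is a positive answer for the two-graph game, under equilibrium and with \emph{neither} graph observed. We maintain that actions are strategic complements with total weight below one, that each agent has an independent shifter of her own payoff, and that any noisy reports on the shifters are monotone. The data come from repeated plays. The answer has three parts.

First, the payoff graph and all its weights are globally identified when the agents observe their payoff neighbors' shifters and all of them are sampled. Whom else they observe is unrestricted. The information graph can be random, with links that are correlated in any way, and the agents need not know its realization. No sparsity, rank or genericity condition is imposed. When the information graph is fixed, or drawn independently and privately across agents, its link probabilities are identified too, apart from links that affect nobody's action.

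Second, the method remains informative when agents fail to observe their neighbors, or when the sample is an arbitrary fragment of a larger game. Among all the games compatible with the observed responses, there is one whose social multipliers are smallest for every pair of sampled agents at once. The method returns this game. Its error for an agent is at most a constant times the weight she puts on neighbors who are hidden from her or from the econometrician.

Third, ignorance of the information graph costs nothing in the rate of convergence. Under standard tail and instrument strength conditions, one linear program per agent estimates the weights of an agent with $s$ neighbors at the rate $s\sqrt{\log n/T}$. This is the minimax rate for $s\le n^{1-a}$, $a>0$. The estimator also yields simultaneous lower confidence bounds for all the multipliers.

The idea is as follows. Compare an agent's response to a shock with the response she would have made had she known the shock, given how her neighbors respond. With strategic complements, missing information can only make her respond too little, and she responds exactly to the shocks of the neighbors she observes. Hence each ordered pair of agents carries a payoff weight or a shortfall in response, but never both. We show that equilibrium responses admit only one such decomposition. For a fixed information graph, we also treat weights of either sign under a no-cancellation condition, and shifters that are non-Gaussian and hidden from the econometrician.

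Identification of linear interactions on a known network is studied by Bramoull\'e, Djebbari and Fortin (2009) and Blume, Brock, Durlauf and Jayaraman (2015). The closest work on an unknown network is de Paula, Rasul and Souza (2025), who identify the whole network from panel data. (See also Manresa (2016) and Lewbel, Qu and Tang (2023).) In these models agents act as if they knew everyone's covariates, and Section \ref{sec:comparison} shows what goes wrong when they do not. Our assumptions are stronger than those of de Paula, Rasul and Souza in other respects, since they allow their covariate to be correlated across agents and to have a contextual effect. Likewise, CSS need only one cross-section. Theorem \ref{thm:lower} shows that replications cannot be avoided once the weights are unknown.

Another literature leaves the information structure unspecified. Bergemann and Morris (2013) show that even the sign of the interaction is then unidentified in a symmetric Gaussian game, and Magnolfi and Roncoroni (2023) obtain set identification in discrete games. Miyashita (2026) identifies a canonical information structure in Gaussian games with a common state. His object is information rather than the payoff network. Equilibria of quadratic games under general information are characterized by Lambert, Martini and Ostrovsky (2018), Golub and Morris (2020), and Chaudhuri, Jackson, Sarangi and Tzavellas (2026). That incomplete information dampens complementarities is a familiar theme; see Angeletos and Lian (2018). To our knowledge, joint identification of the two graphs and the least rationalizing network are new.

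The main mathematical tool comes from optimization. Mangasarian (1976) showed that complementarity problems with what are now called hidden Z-matrices can be solved as linear programs, and Cottle and Pang (1978) explained this through least elements. (Klaus (2014) describes the connection with dynamic programming.) We show that equilibrium response matrices have this structure and adapt the least-element argument. We then derive from it the bounds for partial samples and the dimension-free error bounds.

Section 2 presents the game and its predictions. Section 3 contains the results on identification and estimation, and Section 4 closes with open questions. All proofs are in the Supplemental Note that follows the references.

\section{Strategic Interactions with an Unknown Information Graph}

\subsection{A Model with Two Graphs}

The set of players is $N=\{1,\dots,n\}$. Player $i$ chooses $y_i\in\mathbf R$ and receives
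\begin{equation}\label{payoff}
u_i=y_i\Big(\tau_i+\sum_{j\in N}B_{ij}y_j\Big)-\frac12y_i^2,\qquad \tau_i=\rho_iX_i+\varepsilon_i .
\end{equation}
The matrix $B$ is nonrandom and has zero diagonal. Its row $B_i$ defines the neighborhood $N_P(i)=\{j:B_{ij}\neq0\}$ in the directed payoff graph $G_P$, and the interaction strength $\beta_i=\sum_jB_{ij}$. The specification of CSS is $B_{ij}=\beta_0/|N_P(i)|$ for $j\in N_P(i)$. We call the scalar $X_i$ a \emph{shifter}; a randomized treatment is an example. The term $\varepsilon_i$ collects everything else, including other covariates, their contextual effects, common shocks, and shared or private unobservables.

Throughout, we fix $\bar\beta\in(0,1)$ and write $K=(1+\bar\beta)/(1-\bar\beta)$.

\begin{assumption}\label{a:stable}
For each $i\in N$, $\sum_j|B_{ij}|\le\bar\beta$ and $\rho_i\ne0$.
\end{assumption}

The matrix of \emph{social multipliers} is $M=(I-B)^{-1}$. A commonly known unit increase in $\tau_j$ raises the equilibrium action of $i$ by $M_{ij}$. The column sum $\pi_j=\sum_iM_{ij}$ is the Katz--Bonacich centrality of $j$.

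We now describe information. For each $j$, let $Z_j=(Z_{j0},\dots,Z_{jm})$, where $Z_{j0}=X_j$ and the other coordinates, if any, are noisy reports on $X_j$. A $\sigma$-field $\mathcal H$ contains all remaining uncertainty, including every $\varepsilon_j$. Player $i$ knows a sub-$\sigma$-field $\mathcal H_i\subset\mathcal H$. She also sees the coordinates of $Z_j$ in an $\mathcal H_i$-measurable random set $J_{ij}\subset\{0,\dots,m\}$, with $0\in J_{ii}$. Her information set is
\[
\mathcal I_i=\mathcal H_i\vee\sigma\big(1\{\ell\in J_{ij}\}Z_{j\ell}:\ j\in N,\ 0\le\ell\le m\big).
\]
The information graph $G_I$ has neighborhoods $N_I(i)=\{j\neq i:0\in J_{ij}\}$.

\begin{assumption}\label{a:indep}
$\mathcal H,Z_1,\dots,Z_n$ are independent. For each $j$, $\E X_j=0$, $0<\E X_j^2<\infty$ and $\E\varepsilon_j^2<\infty$.
\end{assumption}

This leaves free the joint distribution of $G_I$ and $(\varepsilon_1,\dots,\varepsilon_n)$. It also leaves free what each player knows about them beyond her own links, and what she knows about the knowledge of others.

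\begin{assumption}\label{a:mono}
(i) $B_{ij}\ge0$ for all $i,j$.

(ii) For each $j$, each $J\subset\{0,\dots,m\}$ and each bounded nondecreasing Borel function $f$, there is a bounded nondecreasing Borel function $g$ such that $\E[f(Z_j)|Z_{jJ}]=g(Z_{jJ})$ a.s., where $Z_{jJ}=(Z_{j\ell})_{\ell\in J}$.
\end{assumption}

Condition (ii) holds automatically when $m=0$, so that a type is either seen or not seen, as in CSS. With noisy reports, it is the monotonicity property that affiliation delivers (Milgrom and Weber (1982), Theorem 5).

\begin{definition}
Player $i$ \emph{observes her neighbors} if $N_P(i)\subset N_I(i)$ a.s.
\end{definition}

CSS require each player to observe her neighbors and their neighbors as well. We invoke the weaker condition above only where it is stated.

\subsection{Predictions from Equilibrium}

A Bayesian Nash equilibrium is a profile of square integrable actions such that
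\begin{equation}\label{bne}
Y_i=\E\Big[\tau_i+\sum_kB_{ik}Y_k\,\Big|\,\mathcal I_i\Big],\qquad i\in N.
\end{equation}
Define the \emph{response matrix} $W$ by
\begin{equation}\label{W}
W_{ij}=\frac{\Cov(Y_i,X_j)}{\Cov(Y_j,X_j)} .
\end{equation}
Thus $W_{jj}=1$, and $W_{ij}$ is the coefficient in a simple instrumental variable regression of $Y_i$ on $Y_j$ with instrument $X_j$.

\begin{theorem}\label{thm:eq}
Suppose that Assumptions \ref{a:stable}--\ref{a:indep} hold. Then there is a unique equilibrium. If Assumption \ref{a:mono} also holds, then $W$ is well defined, and for all $i\neq j$,
\begin{equation}\label{ineq}
0\le W_{ij}\le(BW)_{ij}.
\end{equation}
The second inequality is an equality if $j\in N_I(i)$ a.s.
\end{theorem}

We call $D_{ij}=(BW)_{ij}-W_{ij}$ the \emph{shortfall} in the response of $i$ to $j\ne i$, and set $D_{jj}=0$. In the following special case the shortfalls have an explicit form.

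\begin{definition}
The game has \emph{independent links} if $m=0$ and $\mathcal H_i=\sigma(N_I(i))\vee\mathcal H_i^0$ for all $i$, where $N_I(1),\dots,N_I(n)$ and $\sigma(\varepsilon_1,\dots,\varepsilon_n)\vee\bigvee_i\mathcal H_i^0$ are independent. We write $p_{ij}=P\{j\in N_I(i)\}$. The game has a \emph{fixed information graph} if $m=0$ and $G_I$ is nonrandom. This is the case of independent links with all $p_{ij}\in\{0,1\}$.
\end{definition}

\begin{theorem}\label{thm:links}
Suppose that Assumptions \ref{a:stable}--\ref{a:indep} hold and that the game has independent links. Then $W$ is well defined and is the unique matrix with unit diagonal such that
\begin{equation}\label{linkeq}
W_{ij}=p_{ij}(BW)_{ij}\quad\text{for all } i\ne j .
\end{equation}
Furthermore, $|W_{ij}|\le\bar\beta$ for $i\neq j$, and
\begin{equation}\label{strategy}
Y_i=Y_i^0+\xi_i+\sum_{j\in N_I(i)}(BW)_{ij}\,\xi_j,\qquad \xi_j=\frac{\rho_jX_j}{1-(BW)_{jj}},
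\end{equation}
where $Y^0$ is the $\mathcal H$-measurable solution of (\ref{bne}) with $\varepsilon_i$ in place of $\tau_i$.
\end{theorem}

\section{Econometric Inference}

\subsection{Identification}

\subsubsection{Partial Observation and a Linear Program}

The econometrician observes the distribution of $(Y_i,X_i)_{i\in N^*}$ for a fixed set $N^*\subset N$ of size $n^*$. This set may be related to $B$ in any way, and $n$ may be unknown. She has no data on $G_P$ or $G_I$.

The data determine $W_{ij}$ for $i,j\in N^*$. For each $i\in N^*$, let $N^*_{-i}=N^*\setminus\{i\}$ and consider the program
\begin{equation}\label{LP}
\min_{b\ge0}\ \sum_{k\in N^*_{-i}}b_k\quad\text{subject to}\quad\sum_{k\in N^*_{-i}}b_kW_{kj}\ge W_{ij}\ \text{ for all } j\in N^*_{-i}.
\end{equation}
It looks for the smallest total weight on the other sampled players under which $i$ overreacts to nobody. Denote its value by $\beta_i^*$ and its solution by $B_i^*$, setting $B^*_{ij}=0$ for $j\notin N^*_{-i}$. Let $B^*=(B^*_{ij})_{i,j\in N^*}$ and $M^*=(I-B^*)^{-1}$. Finally, define
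\[
R_i=\sum_{j\notin N^*}B_{ij}+\sum_{j\in N^*}\min\{B_{ij},D_{ij}\}.
\]
By Theorem \ref{thm:eq}, $R_i$ is at most the total weight that $i$ puts on neighbors who are unsampled or whom she does not always observe.

\subsubsection{Global Identification of the Payoff Graph}

The following is the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:stable}--\ref{a:mono} hold. Then (\ref{LP}) has a unique solution for each $i\in N^*$, the matrix $M^*$ exists, and the following hold for each $i\in N^*$.

(i) If $i$ observes her neighbors and $N_P(i)\subset N^*$, then $B_i^*=B_i$.

(ii) In all cases, $\beta_i^*\le\beta_i$, and $M^*_{ij}\le M_{ij}$ for every $j\in N^*$.

(iii) In all cases,
\[
(1-\bar\beta)R_i\le\beta_i-\beta_i^*\le R_i\qquad\text{and}\qquad\sum_{j\in N}|B^*_{ij}-B_{ij}|\le KR_i .
\]
\end{theorem}

Part (i) concerns one player at a time. The other players need not observe their neighbors, and their neighbors need not be sampled. Once $B_i$ is known, so is $\rho_i=\Cov(Y_i-\sum_kB_{ik}Y_k,X_i)/\E X_i^2$. In the specification of CSS with $\beta_0>0$, part (i) says that for a non-isolated player the value of the program is $\beta_0$ and the support of its solution is $N_P(i)$.

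Part (ii) addresses the concern of CSS that a fragment of a game may misrepresent the whole. Whatever the fragment, the multipliers computed from it never overstate those of the full game. Part (iii) shows that identification degrades at most in proportion to the violation of the conditions in part (i).

The proof writes each candidate row of $I-B^*$ as a linear combination of the rows of the true $I-B$. In these coordinates, the constraints of (\ref{LP}) become the Bellman inequalities of a dynamic program with two actions in each state. The Bellman operator is a contraction in a norm weighted by the centralities $\pi_j$, and its fixed point gives the solution. The coordinates depend on the unknown $B$, but the program does not.

\subsubsection{Sharpness and the Information Graph}

The next theorem gives all the restrictions that the model places on the response matrix. For $i\neq j$ in $N^*$, define
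\[
p^*_{ij}=\frac{W_{ij}}{(B^*W)_{ij}},\qquad\text{with } 0/0=1,
\]
where $W$ is restricted to $N^*\times N^*$.

\begin{theorem}\label{thm:sharp}
(i) Let $W$ be a nonnegative $N^*\times N^*$ matrix with unit diagonal. It is the response matrix of $N^*$ in some game satisfying Assumptions \ref{a:stable}--\ref{a:mono} if and only if $\beta_i^*\le\bar\beta$ for all $i\in N^*$. In that case it arises from such a game with player set $N^*$, weights $B^*$ and independent links with probabilities $p^*_{ij}$, in which every player observes her neighbors.

(ii) Suppose that Assumptions \ref{a:stable}--\ref{a:mono} hold, the game has independent links, and $i$ satisfies the conditions of Theorem \ref{thm:main}(i). Let $j\in N^*_{-i}$. If $(B^*W)_{ij}>0$, then $p_{ij}=p^*_{ij}$. If $(B^*W)_{ij}=0$, then $i$ does not respond to $X_j$ even when she sees it, and changing $p_{ij}$ leaves $W$ unchanged.
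\end{theorem}

By part (i), a single game attains all the bounds in Theorem \ref{thm:main}(ii), so they are sharp given $W$. We do not claim that higher moments of the data are uninformative. By part (ii), when everyone is sampled and observes her neighbors, a fixed information graph is recovered link by link, except for links that are never used.

\subsubsection{Comparison with Complete Information Models}\label{sec:comparison}

When everyone is sampled and all the shifters are public, every constraint in (\ref{LP}) binds at $B_i$, and one can find $B$ by inverting $W$. This inversion is not robust to missing information. Take three players on a line $1-2-3$ with the weights of CSS and $\beta_0>0$, and suppose that each player sees only her neighbors. Then $W_{12}=W_{32}=\beta_0$, $W_{23}=\beta_0/2$ and $W_{13}=0$. The constraints for player 1 are
\[
b_2+\beta_0b_3\ge\beta_0,\qquad(\beta_0/2)b_2+b_3\ge0 .
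\]
Solving them as equalities gives $b_2=2\beta_0/(2-\beta_0^2)$ and $b_3=-\beta_0^2/(2-\beta_0^2)$. This exaggerates the true link and invents a negative one. The program (\ref{LP}) gives $(b_2,b_3)=(\beta_0,0)$ and $p^*_{13}=0$.

\subsubsection{The Role of the Assumptions}

Theorem \ref{thm:main}(i) fails if we drop observation of neighbors, complementarity, or monotonicity of reports. In the examples below, $\rho_i=1$, $\varepsilon_i=0$, $b>0$ is small, and unspecified weights are zero.

First, if nobody learns anything about anybody else's shifter, then $W=I$ for every $B$.

Second, let $B_{12}=B_{23}=-b$, and let each player see exactly her neighbors. Then $W_{13}=0$. Now add the weight $B_{13}=-b^2$ and let player 1 see $X_3$. The direct and indirect effects cancel, and no action changes. Thus two different games of strategic substitutes generate the same data.

Third, let $B_{12}=B_{23}=B_{34}=b$, and let each player see her neighbor. In addition, player 2 sees $X_4+U$ and player 1 sees $X_4+U/2$, where $X_4$ and $U$ are independent standard normal. Then $W_{24}=b^2/2$ and $W_{14}=3b^3/5>bW_{24}$, so player 1 overreacts. The program adds a false link $B^*_{14}=b^3/10$. By Theorem \ref{thm:sharp}(i), a game with this link has the same response matrix.

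\subsubsection{Strategic Substitutes and Unobserved Shifters}

With a fixed information graph, exact cancellation as in the second example is the only obstacle to identifying weights of either sign. The shifters may also be hidden from the econometrician.

\begin{theorem}\label{thm:fixed}
Suppose that Assumptions \ref{a:stable}--\ref{a:indep} hold and that the information graph is fixed.

(i) Suppose that $i\in N^*$ observes her neighbors, $N_P(i)\subset N^*$, and $W_{ij}\ne0$ for all $j\in N_P(i)$. Let $S=\{j\in N^*_{-i}:W_{ij}\ne0\}$. Then the submatrix $W_{SS}$ is invertible, $B_{iS}=W_{iS}W_{SS}^{-1}$, and $B_{ij}=0$ for $j\notin S$.

(ii) Consider the games in which no $X_j$ is Gaussian, $\varepsilon_i=\zeta_i+\eta_i$, and $\mathcal H_i=\sigma(\zeta,\eta_i)$. Here $\zeta$ is a Gaussian vector with any mean and covariance matrix, $\E\eta_i=0$, and $\zeta,\eta_1,\dots,\eta_n$ are independent. Any two such games on $N$ with the same distribution of $(Y_1,\dots,Y_n)$ have the same $W$.
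\end{theorem}

For given graphs and $j\in N_P(i)\subset N_I(i)$, equation (\ref{linkeq}) makes $W_{ij}$ a rational function of the weights with linear term $B_{ij}$. Hence the no-cancellation condition in part (i) holds for almost all weights. Under part (ii), the preceding results apply to data on actions alone. One can then read $X_j$ as the shared unobservable of CSS. This covers the equilibrium version of their game when the covariates have no effect, a case that their identification condition excludes. The use of non-Gaussianity is borrowed from independent component analysis (Comon (1994); see Lacerda, Spirtes, Ramsey and Hoyer (2008) for simultaneous equations).

\subsection{Estimation and Finite Sample Theory}

The econometrician observes $(Y_{it},X_{it})_{i\in N^*}$ for $t=1,\dots,T$.

\begin{assumption}\label{a:data}
The plays are i.i.d. There are constants $\sigma,c>0$ such that for all $j\in N^*$, the variables $X_j$ and $Y_j-\E Y_j$ have sub-Gaussian norm at most $\sigma$, and $|\Cov(Y_j,X_j)|\ge c$.
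\end{assumption}

Let $\hat W_{ij}$ be the sample analogue of (\ref{W}). For $\lambda>0$, apply soft thresholding (Donoho and Johnstone (1994)):
\[
\tilde W_{ij}=\max\{\hat W_{ij}-\lambda,0\}\ \text{ for } i\ne j,\qquad\tilde W_{jj}=1 .
\]
Let $\hat B_i$ solve (\ref{LP}) with $\tilde W$ in place of $W$, and let $\hat\beta_i$ be the value. A solution always exists, because $b_k=\tilde W_{ik}$ is feasible. Let $\hat M=(I-\hat B)^{-1}$.

\begin{theorem}\label{thm:est}
Suppose that Assumptions \ref{a:stable}--\ref{a:mono} and \ref{a:data} hold. There is a constant $C$, depending only on $\sigma$ and $c$, with the following property. Let $\alpha\in(0,1)$, $T\ge C\log(2n^*/\alpha)$ and
\[
\lambda\ge CK\sqrt{\log(2n^*/\alpha)/T}.
\]
Then with probability at least $1-\alpha$, the matrix $\hat M$ exists, and for all $i,j\in N^*$,
\begin{gather}
\hat\beta_i\le\beta_i^*\le\beta_i,\qquad\hat M_{ij}\le M^*_{ij}\le M_{ij},\label{lcb}\\
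|\hat B_{ij}-B^*_{ij}|\le2\lambda\pi_j,\qquad\sum_{k\in N^*}|\hat B_{ik}-B^*_{ik}|\le K\sum_{k\in N^*}\min\{B^*_{ik},2\lambda\}.\label{rates}
\end{gather}
\end{theorem}

Display (\ref{lcb}) gives simultaneous lower confidence bounds. For a player covered by Theorem \ref{thm:main}(i), we can replace $B_i^*$ by $B_i$ in (\ref{rates}). Take the smallest permitted $\lambda$. If centralities are bounded, each of her weights is estimated at the rate $\sqrt{\log n^*/T}$, with no sparsity. If she has $s$ neighbors, the total error in her row is at most $2Ks\lambda$, whatever the centralities.

For example, consider the specification of CSS with degrees at most $s$, where everyone is sampled and observes her neighbors. If $4Ks^2\lambda<\beta_0$, then on the event of the theorem the pairs with $\hat B_{ij}>2Ks\lambda$ are exactly the edges of $G_P$. For fixed $s$ and $\beta_0>0$, a number of plays of order $\log n$ is enough.

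The proof rests on the fact that thresholding preserves the inequalities (\ref{ineq}). With high probability, $\tilde W$ is itself the response matrix of a game with weights $B^*$ and somewhat less informed players. Sampling error can then be handled as missing information.

Our last result shows that the rate cannot be improved.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ be an integer with $q=\lfloor(n-1)/s\rfloor\ge4$, and let $N^*=N$. Consider the games satisfying Assumptions \ref{a:stable}--\ref{a:mono} in which $|N_P(i)|\le s$, $\rho_i=1$, all shifters are public, $\mathcal H_i=\sigma(\varepsilon_i)$, and the $X_i$ and $\varepsilon_i$ are independent standard normal. For every estimator $\check B_1$ based on $T$ independent plays, there is such a game in which
\[
\E\sum_j|\check B_{1j}-B_{1j}|\ge\frac18\min\Big\{\bar\beta,\ s\sqrt{\frac{\log q}{T}}\Big\}.
\]
\end{theorem}

When $s\le n^{1-a}$ for a fixed $a>0$, $\log q$ is of the same order as $\log n$. The upper and lower bounds then agree up to constants, although the lower bound grants the econometrician knowledge of the information graph.

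\section{Conclusion}

In a linear game of strategic complements with independent shifters and monotone reports, the assumption that agents observe their neighbors is enough to separate payoff links from information links. One linear program per agent recovers the payoff weights from a complete sample and bounds the multipliers from any fragment. After thresholding, it also estimates sparse weights at the minimax rate.

Two restrictions deserve further work. The argument uses linear best responses, so it does not cover discrete choice. It also needs shifters that are independent across agents, since otherwise a neighbor's shifter is itself a signal about distant agents.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Angeletos, G.-M., and C. Lian (2018): ``Forward Guidance without Common Knowledge,'' \emph{American Economic Review}, 108, 2477--2512.
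\item Bergemann, D., and S. Morris (2013): ``Robust Predictions in Games with Incomplete Information,'' \emph{Econometrica}, 81, 1251--1308.
\item Blume, L., W. Brock, S. Durlauf, and R. Jayaraman (2015): ``Linear Social Interactions Models,'' \emph{Journal of Political Economy}, 123, 444--496.
\item Bramoull\'e, Y., H. Djebbari, and B. Fortin (2009): ``Identification of Peer Effects through Social Networks,'' \emph{Journal of Econometrics}, 150, 41--55.
\item Canen, N., J. Schwartz, and K. Song (2020): ``Estimating Local Interactions Among Many Agents Who Observe Their Neighbors,'' \emph{Quantitative Economics}, 11; arXiv:1704.02999.
\item Chaudhuri, P., M. Jackson, S. Sarangi, and H. Tzavellas (2026): ``Network Beliefs and Behavior with Peer Effects,'' arXiv:2305.03124.
\item Comon, P. (1994): ``Independent Component Analysis, a New Concept?'' \emph{Signal Processing}, 36, 287--314.
\item Cottle, R., and J.-S. Pang (1978): ``A Least-Element Theory of Solving Linear Complementarity Problems as Linear Programs,'' \emph{Mathematics of Operations Research}, 3, 155--170.
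\item de Paula, \'A., I. Rasul, and P. Souza (2025): ``Identifying Network Ties from Panel Data: Theory and an Application to Tax Competition,'' \emph{Review of Economic Studies}, 92; arXiv:1910.07452.
\item Donoho, D., and I. Johnstone (1994): ``Ideal Spatial Adaptation by Wavelet Shrinkage,'' \emph{Biometrika}, 81, 425--455.
\item Golub, B., and S. Morris (2020): ``Expectations, Networks, and Conventions,'' working paper.
\item Kagan, A., Y. Linnik, and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Klaus, L. (2014): ``A Strongly Polynomial Reduction for Linear Programs over Grids,'' arXiv:1405.1827.
\item Lacerda, G., P. Spirtes, J. Ramsey, and P. Hoyer (2008): ``Discovering Cyclic Causal Models by Independent Components Analysis,'' \emph{Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence}.
\item Lambert, N., G. Martini, and M. Ostrovsky (2018): ``Quadratic Games,'' NBER working paper.
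\item Lewbel, A., X. Qu, and X. Tang (2023): ``Social Networks with Unobserved Links,'' \emph{Journal of Political Economy}, 131, 898--946.
\item Magnolfi, L., and C. Roncoroni (2023): ``Estimation of Discrete Games with Weak Assumptions on Information,'' \emph{Review of Economic Studies}, 90, 2006--2041.
\item Mangasarian, O. (1976): ``Linear Complementarity Problems Solvable by a Single Linear Program,'' \emph{Mathematical Programming}, 10, 263--270.
\item Manresa, E. (2016): ``Estimating the Structure of Social Interactions Using Panel Data,'' working paper.
\item Manski, C. (1993): ``Identification of Endogenous Social Effects: The Reflection Problem,'' \emph{Review of Economic Studies}, 60, 531--542.
\item Milgrom, P., and R. Weber (1982): ``A Theory of Auctions and Competitive Bidding,'' \emph{Econometrica}, 50, 1089--1122.
\item Miyashita, M. (2026): ``Identification of Information Structures in Bayesian Games,'' arXiv:2403.11333.
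\item Vershynin, R. (2018): \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}}

\newpage
\appendix
\begin{center}
{\large\textsc{Supplemental Note}}
\end{center}

Appendix A derives the equilibrium predictions. Appendix B proves a deterministic lemma on the program (\ref{LP}). Appendices C and D apply it to identification and estimation. Inequalities between vectors or matrices are entrywise.

\section{Equilibrium Responses}

\noindent\textbf{Proof of Theorem \ref{thm:eq}:} Write $P_i=\E[\,\cdot\,|\mathcal I_i]$. For a profile $F$ of square integrable variables, let $(\mathcal TF)_i=\sum_kB_{ik}P_iF_k$. The operator $\mathcal T$ has norm at most $\bar\beta$ under $\max_i\|F_i\|_{L^2}$. Hence (\ref{bne}) has a unique solution, given by a Neumann series. By linearity, $Y=Y^0+\sum_j\rho_jF^j$, where
\begin{equation}\label{Fj}
Y^0_i=P_i\varepsilon_i+(\mathcal TY^0)_i,\qquad F^j_i=1\{i=j\}X_j+(\mathcal TF^j)_i .
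\end{equation}

On the $\mathcal H_i$-measurable event $\{J_{ik}=J_k\text{ for all }k\}$, the $\sigma$-field $\mathcal I_i$ coincides with $\mathcal H_i\vee\sigma(Z_{kJ_k}:k\in N)$. Therefore, for square integrable $\mathcal H$-measurable $h$ and square integrable $f(Z_j)$, Assumption \ref{a:indep} gives
\begin{equation}\label{proj}
P_i[hf(Z_j)]=\sum_J1\{J_{ij}=J\}\,\E[h|\mathcal H_i]\,\E[f(Z_j)|Z_{jJ}].
\end{equation}
Taking $f=1$ shows that $Y^0$ is $\mathcal H$-measurable.

Now impose Assumption \ref{a:mono}. Let $\mathcal K_j$ be the closed convex cone in $L^2$ generated by the products $hf(Z_j)$, where $h\ge0$ is bounded and $\mathcal H$-measurable, and $f$ is bounded, Borel and nondecreasing with $\E f(Z_j)=0$. By truncation, $X_j\in\mathcal K_j$. By (\ref{proj}) and Assumption \ref{a:mono}(ii), each $P_i$ maps $\mathcal K_j$ into itself. Since $B\ge0$, the Neumann series shows that $F_i^j\in\mathcal K_j$ for all $i$.

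We claim that for every $F\in\mathcal K_j$ and every $i$,
\begin{equation}\label{cone}
\E[FX_j]\ge0\qquad\text{and}\qquad\E[(F-P_iF)X_j]\ge0 .
\end{equation}
By linearity and continuity it suffices to take a generator $F=hf(Z_j)$. Put
\[
\gamma_J=\E\big[\Cov(f(Z_j),X_j\,|\,Z_{jJ})\big].
\]
If $0\in J$, then $\gamma_J=0$. Otherwise, we can replace $f(Z_j)$ in this expression by $\E[f(Z_j)|X_j,Z_{jJ}]$, which is nondecreasing in $X_j$. A variable has nonnegative covariance with any nondecreasing function of itself, so $\gamma_J\ge0$. The two expectations in (\ref{cone}) equal $\E[h]\gamma_\varnothing$ and, by (\ref{proj}), $\sum_J\E[h1\{J_{ij}=J\}]\gamma_J$. This proves the claim.

The variables $Y_i^0$ and $F_i^k$ with $k\neq j$ are independent of $X_j$. Hence $\Cov(Y_i,X_j)=\rho_jA_{ij}$, where $A_{ij}=\E[F_i^jX_j]\ge0$. By (\ref{Fj}) and (\ref{cone}), $A_{jj}\ge\E X_j^2>0$, so $W_{ij}=A_{ij}/A_{jj}\ge0$. For $i\ne j$,
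\[
A_{ij}=\sum_kB_{ik}\E[(P_iF^j_k)X_j]\le\sum_kB_{ik}A_{kj}.
\]
Equality holds if $X_j$ is $\mathcal I_i$-measurable up to a null set. Dividing by $A_{jj}$ completes the proof. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:links}:} Fix $j$. On the column vectors $w$ with $w_j=1$, consider the map that replaces $w_i$ by $p_{ij}(Bw)_i$ for each $i\neq j$. It is a contraction in the maximum norm and preserves the set where $\max_i|w_i|\le1$. Hence (\ref{linkeq}) has a unique solution with unit diagonal, and its off-diagonal entries are at most $\bar\beta$ in absolute value. Denote this solution by $W$ for now. Then $1-(BW)_{jj}\ge1-\bar\beta^2>0$, so we can define $Y$ by (\ref{strategy}).

For $k\ne i$, the set $N_I(k)$ is independent of $\mathcal H_i$. Thus (\ref{proj}) and (\ref{linkeq}) give
\[
P_i(Y_k-Y_k^0)=\sum_{j\in N_I(i)\cup\{i\}}W_{kj}\xi_j .
\]
Since $\rho_iX_i+(BW)_{ii}\xi_i=\xi_i$, the profile $Y$ satisfies (\ref{bne}). It also satisfies $\Cov(Y_i,X_j)=W_{ij}\Cov(\xi_j,X_j)$, with $\Cov(\xi_j,X_j)\ne0$. Hence $W$ is the response matrix. $\blacksquare$

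\section{The Linear Program}

Call a pair $(B,W)$ of nonnegative $N\times N$ matrices \emph{admissible} if $B$ has zero diagonal and row sums at most $\bar\beta$, $W$ has unit diagonal, and $D_{kj}=(BW)_{kj}-W_{kj}\ge0$ for all $k\ne j$. Set $D_{jj}=0$. Below, $\one$ is the column of ones, $e_i$ is the $i$-th unit row vector, and $b,u,v,r,\pi$ are row vectors.

For an admissible pair, let $L=I-B$, $\pi=\one'L^{-1}\ge\one'$, and $d_j=1-(BW)_{jj}\le1$. Then
\[
LW=\operatorname{diag}(d)-D,\qquad\pi L=\one',\qquad\pi LW=\one'W\ge\one' .
\]
Consequently, for every $j$,
\begin{equation}\label{weights}
(\pi B)_j=\pi_j-1\qquad\text{and}\qquad0\le(\pi D)_j\le d_j\pi_j-1 .
\end{equation}
In particular, $d_j>0$.

\begin{lemma}\label{lem:key}
Let $(B,W)$ be admissible and $i\in N^*\subset N$. Then (\ref{LP}) has a unique solution $B_i^*$. Define $r_j=\min\{B_{ij},D_{ij}\}$ for $j\in N^*$, $r_j=B_{ij}$ for $j\notin N^*$, and $\Delta=B_i-B_i^*$. Then the following hold.

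(a) If $B^*_{ij}>0$, then $(B_i^*W)_j=W_{ij}$.

(b) $(1-\bar\beta)\|r\|_1\le\Delta\one\le\|r\|_1$, $\|\Delta\|_1\le K\|r\|_1$, and $|\Delta_j|\le\pi_j\max_kr_k$ for all $j$.

(c) $M^*$ exists, and $M^*_{kj}\le(L^{-1})_{kj}$ for all $k,j\in N^*$.
\end{lemma}

\noindent\textbf{Proof:} \emph{Step 1: a change of variables.} Regard a candidate $b$ as an element of $\mathbf R^N$ that must vanish outside $N^*_{-i}$. The map $b\mapsto u=(e_i-b)L^{-1}$ is a bijection of $\mathbf R^N$, and
\begin{equation}\label{change}
b_j=1\{j=i\}+(uB)_j-u_j,\qquad(bW)_j-W_{ij}=(uD)_j-d_ju_j .
\end{equation}
Define $\Phi:\mathbf R^N\to\mathbf R^N$ by
\[
\Phi_j(u)=\begin{cases}
1+(uB)_i,&j=i,\\
(uB)_j,&j\notin N^*,\\
\min\{(uB)_j,\ (uD)_j/d_j\},&j\in N^*_{-i}.
\end{cases}
\]
By (\ref{change}), $b$ is feasible if and only if $u_j\le\Phi_j(u)$ for $j\in N^*_{-i}$ and $u_j=\Phi_j(u)$ for all other $j$.

\emph{Step 2: the greatest element.} The map $\Phi$ is nondecreasing. By (\ref{weights}), it is a contraction in the norm $\max_j|u_j|/\pi_j$. Let $u^*$ be its fixed point, which is feasible. Every feasible $u$ satisfies $u\le\Phi(u)\le\Phi^2(u)\le\cdots$, and hence $u\le u^*$. The objective is $b\one=1-uL\one$, and $L\one\ge(1-\bar\beta)\one$. Therefore $u^*$ corresponds to the unique minimizer $B_i^*$.

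If $B^*_{ij}>0$, then $u_j^*<(u^*B)_j$ by (\ref{change}). Since $u^*$ is a fixed point, $d_ju^*_j=(u^*D)_j$. This proves (a).

Since $\Phi(0)=e_i\ge0$, the iterates of $\Phi$ from zero increase to $u^*$. Using $d_j\le1$, we obtain $u^*\ge\Phi(e_i)\ge e_i+r$. With $v=u^*-e_i$, we thus have
\begin{equation}\label{v}
\Delta=vL,\qquad v\ge r\ge0 .
\end{equation}

\emph{Step 3: the error bounds.} Let $S=\{j\in N^*_{-i}:D_{ij}<B_{ij}\}$. Let $Q$ be the matrix whose $j$-th column is that of $W$ if $j\in S$ and that of $I$ otherwise. Then $Q\ge I$. For $j\in S$, feasibility gives $(\Delta W)_j\le(BW)_{ij}-W_{ij}=r_j$. For $j\notin S$, we have $\Delta_j\le B_{ij}=r_j$. Hence
\begin{equation}\label{DQ}
\Delta Q\le r .
\end{equation}

The matrix $LQ$ has nonpositive off-diagonal entries, and $\pi LQ=\one'Q\ge\one'$. Its diagonal part $\Lambda$ is therefore positive, and $LQ=(I-H)\Lambda$ with $H\ge0$ and $(\pi H)_j<\pi_j$ for all $j$. The Neumann series of $H$ converges, so $(LQ)^{-1}$ exists and is nonnegative.

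Let $z=(LQ)^{-1}L\one\ge0$. Then $Qz=\one$, and $Q\ge I$ implies $z\le\one$. By (\ref{DQ}),
\[
\Delta\one=\Delta Qz\le rz\le\|r\|_1 .
\]
By (\ref{v}), $\Delta\one\ge(1-\bar\beta)\|v\|_1\ge(1-\bar\beta)\|r\|_1$. It also follows that
\[
\|\Delta\|_1\le(1+\bar\beta)\|v\|_1\le K\Delta\one\le K\|r\|_1 .
\]
Let $\bar r=\max_kr_k$. By (\ref{DQ}), $vLQ\le\bar r\one'\le\bar r\pi LQ$. Multiplying by $(LQ)^{-1}$ gives $v\le\bar r\pi$. Both $v_j$ and $(vB)_j$ then lie in $[0,\bar r\pi_j]$, and their difference is $\Delta_j$. This proves (b).

\emph{Step 4: the multipliers.} By (b), the row sums of $B^*$ are at most $\bar\beta$, so $M^*$ exists and is nonnegative. List the players in $N^*$ first, and stack the vectors $u^*$ for $i\in N^*$ into an $n^*\times n$ matrix $U$. Then $[\,I-B^*\ \ 0\,]=UL$ and $U\ge[\,I\ \ 0\,]$. Multiplying on the left by $M^*$ and on the right by $L^{-1}$ gives
\[
[\,I\ \ 0\,]L^{-1}=M^*U\ge[\,M^*\ \ 0\,].
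\]
This proves (c). $\blacksquare$

\section{Identification}

\noindent\textbf{Proof of Theorem \ref{thm:main}:} By Theorem \ref{thm:eq}, the pair $(B,W)$ is admissible. In Lemma \ref{lem:key}, $\|r\|_1=R_i$ and $\Delta\one=\beta_i-\beta_i^*$. The lemma thus gives uniqueness, (ii) and (iii). Under the conditions of (i), Theorem \ref{thm:eq} gives $D_{ij}=0$ whenever $B_{ij}>0$, so $R_i=0$. Hence (i) follows from (iii). $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}:} (i) Necessity follows from Theorem \ref{thm:main}(ii). Conversely, suppose that all the values are at most $\bar\beta$. Stack one optimal solution for each $i$ into a matrix $B^*$. Then $(B^*,W)$ is admissible on the player set $N^*$. By Lemma \ref{lem:key}, the solutions are unique and satisfy (a). Hence $p^*_{ij}\in[0,1]$, and $p^*_{ij}=1$ whenever $B^*_{ij}>0$.

Take the game with weights $B^*$, $\rho_i=1$, $\varepsilon_i=0$, $m=0$ and $\mathcal H_i=\sigma(N_I(i))$, with standard normal shifters and information links of probabilities $p^*_{ij}$, all independent. It satisfies Assumptions \ref{a:stable}--\ref{a:mono}, and every player observes her neighbors. The given $W$ solves (\ref{linkeq}) for this game, so it is the response matrix by Theorem \ref{thm:links}.

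(ii) By Theorem \ref{thm:main}(i), $(BW)_{ij}=(B^*W)_{ij}$. If this number is positive, (\ref{linkeq}) gives $p_{ij}=p^*_{ij}$. If it is zero, the coefficient of $\xi_j$ in (\ref{strategy}) vanishes, and the same $W$ solves (\ref{linkeq}) for every value of $p_{ij}$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:fixed}:} (i) By hypothesis, $N_P(i)\subset S$. For $j\in S$, (\ref{linkeq}) forces $p_{ij}=1$. Hence $W_{iS}=B_{iS}W_{SS}$, and it remains to prove invertibility.

Let $\overline W$ solve (\ref{linkeq}) with the entrywise absolute value $|B|$ in place of $B$. Iterating the two contractions from $I$ shows that $|W|\le\overline W$. The pair $(|B|,\overline W)$ is admissible. Let $\bar\pi,\bar d,\overline D$ be its associated quantities from Appendix B, and define $d,D$ from $(B,W)$ by the same formulas. Then $d_j\ge\bar d_j>0$, and for $k\ne j$,
\[
|D_{kj}|=(1-p_{kj})|(BW)_{kj}|\le(1-p_{kj})(|B|\overline W)_{kj}=\overline D_{kj}.
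\]
Suppose that a row vector $\ell$ is supported on $S$ and that $(\ell W)_j=0$ for all $j\in S$. Put $u=\ell(I-B)^{-1}$. Then $u_j=(uD)_j/d_j$ for $j\in S$, and $u_j=(uB)_j$ for $j\notin S$. If $x=\max_j|u_j|/\bar\pi_j$ were positive, (\ref{weights}) applied to $(|B|,\overline W)$ would give $|u_j|<x\bar\pi_j$ for every $j$, a contradiction. Thus $u=0$ and $\ell=0$.

(ii) We use the differencing argument behind the Darmois--Skitovich theorem. We also use Marcinkiewicz's theorem in the following form: a characteristic function that equals the exponential of a polynomial near zero is that of a possibly degenerate Gaussian law. (See Kagan, Linnik and Rao (1973) for both.)

Substitution into (\ref{Fj}) gives $Y^0=M\zeta+\eta$. By Theorem \ref{thm:links}, $Y=M\zeta+\eta+\sum_kw_k\xi_k$, where $w_k$ is the $k$-th column of $W$. Near $t=0$, the logarithm of the characteristic function of $Y$ is
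\begin{equation}\label{cf}
g(t)+\sum_k\chi_k(t_k)+\sum_k\psi_k(t\cdot w_k).
\end{equation}
Here $g$ is a polynomial of degree at most two, and $\chi_k$ and $\psi_k$ are the continuous log characteristic functions of $\eta_k$ and $\xi_k$.

Let a second game have the same distribution of $Y$ and columns $w_k^\dagger$, and suppose that $w_j\neq w_j^\dagger$. At least one of these two vectors is not a coordinate vector, and by symmetry we may assume that it is $w_j$. In every column of either response matrix, the diagonal entry equals one and is the only entry of largest absolute value. Hence $w_j$ is proportional to no member of the finite set $\mathcal V$ consisting of the coordinate vectors, the $w_k$ with $k\ne j$, and all the $w_k^\dagger$.

For each $a\in\mathcal V$, choose $h_a$ with $h_a\cdot a=0$ and $h_a\cdot w_j=1$. Equate the two versions of (\ref{cf}). For small $x$, apply to both sides the difference operator with step $xh_a$, three times for each $a\in\mathcal V$. These operators commute, and together they annihilate every term except $\psi_j(t\cdot w_j)$. Thus the difference of $\psi_j$ of order $3|\mathcal V|$ with step $x$ vanishes near zero for all small $x$. A continuous function with this property is a polynomial near zero, as one sees by smoothing it and letting $x\to0$. Hence $\xi_j$ is Gaussian, and so is $X_j$, a contradiction. $\blacksquare$

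\section{Estimation}

\noindent\textbf{Proof of Theorem \ref{thm:est}:} Let $\delta=\lambda/K$, so that $\delta\le\lambda$ and $\lambda-\delta=\bar\beta(\lambda+\delta)$. Define the event
\[
\mathcal E=\Big\{\max_{i,j\in N^*}|\hat W_{ij}-W_{ij}|\le\delta\Big\}.
\]

We first bound its probability. A product of two sub-Gaussian variables is sub-exponential. Bernstein's inequality states that an average of $T$ i.i.d.\ variables with sub-exponential norm at most $a$ deviates from its mean by more than $x$ with probability at most $2\exp(-c_0T\min\{x^2/a^2,x/a\})$, where $c_0>0$ is absolute (Vershynin (2018), Lemma 2.7.7 and Theorem 2.8.1). Apply this to $X_j$, $Y_i-\E Y_i$ and their products, and take a union bound. For $T\ge\log(2n^*/\alpha)$, with probability at least $1-\alpha$, all the sample covariances between $Y_i$ and $X_j$ are within
\[
x=C_1\sqrt{\log(2n^*/\alpha)/T}
\]
of their population values, where $C_1$ depends only on $\sigma$. For $C$ large, the condition on $T$ gives $x\le c/2$. By (\ref{ineq}), $W_{ij}\le\bar\beta\max_kW_{kj}$ for $i\ne j$, so $0\le W_{ij}\le1$. It follows that $|\hat W_{ij}-W_{ij}|\le4x/c$. Taking also $C\ge4C_1/c$ yields $P(\mathcal E)\ge1-\alpha$.

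Now work on $\mathcal E$, with all matrices restricted to $N^*\times N^*$. For all $k,j$,
\[
W_{kj}-(\lambda+\delta)\le\tilde W_{kj}\le W_{kj}.
\]
For $k\ne j$, feasibility of $B_k^*$ gives
\[
(B^*\tilde W)_{kj}\ge W_{kj}-\bar\beta(\lambda+\delta)=W_{kj}+\delta-\lambda\ge\hat W_{kj}-\lambda .
\]
The left side is also nonnegative, so it is at least $\tilde W_{kj}$. Hence $(B^*,\tilde W)$ is admissible on the player set $N^*$. If $B^*_{ij}>0$, then $(B^*W)_{ij}=W_{ij}$ by Lemma \ref{lem:key}(a), and therefore
\[
(B^*\tilde W)_{ij}-\tilde W_{ij}\le W_{ij}-\tilde W_{ij}\le2\lambda .
\]
Apply Lemma \ref{lem:key} to $(B^*,\tilde W)$. The solution of the program is $\hat B_i$, and $r_j\le\min\{B^*_{ij},2\lambda\}$. The centralities of this pair are $\sum_{k\in N^*}M^*_{kj}$, which are at most $\pi_j$ by Theorem \ref{thm:main}(ii). Parts (b) and (c) of the lemma, together with Theorem \ref{thm:main}(ii), give (\ref{lcb}) and (\ref{rates}). $\blacksquare$

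\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}:} Choose $s$ disjoint blocks of $q$ players from $\{2,\dots,n\}$. Give player 1 one neighbor in each block, drawn uniformly and independently, with weight
\[
h=\min\Big\{\frac{\bar\beta}{s},\ \frac12\sqrt{\frac{\log q}{T}}\Big\}.
\]
Set all the other weights to zero. Then $Y_k=X_k+\varepsilon_k$ for $k\neq1$, and $Y_1=X_1+\sum_kB_{1k}X_k+\varepsilon_1$.

Fix a block and condition on the neighbors in the other blocks. Any two of the $q$ remaining hypotheses have Kullback--Leibler divergence $Th^2\le(\log q)/4$. By Fano's inequality, every rule selects the wrong neighbor with probability at least
\[
1-\frac{Th^2+\log2}{\log q}\ge\frac14 .
\]
Apply this to the rule that selects the hypothesis nearest to $\check B_1$ in $\ell_1$ distance on the block. Distinct hypotheses are $2h$ apart, so a wrong selection implies an $\ell_1$ error of at least $h$ on that block. Summing over the blocks, the Bayes risk is at least $sh/4$, which is at least the stated bound. The maximum risk is no smaller than the Bayes risk. $\blacksquare$

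\end{document}
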